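\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Bids}{\mathcal{B}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\LP}{\mathit{OPT}_{LP}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{The Minimax Regret of Multi-platform Bidding Is $\Theta(\sqrt{m\,\OPT})$, with Any Number of Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an advertiser who bids for $T$ rounds in second-price auctions on $m$ platforms, and who sees a price and a value only after winning. For a shared budget $B$, Avadhanula et al.\ (2021) proved regret $\tilde O(\OPT\sqrt{mn/B}+\sqrt{mn\,\OPT})$ with $n$ possible bids, and $\tilde O(m^{1/3}B^{2/3})$ with continuous bids and a constant reserve price. For continuous bids we give a parameter-free algorithm with regret $O(\sqrt{m\,\OPT})$. The constant is absolute: there is no logarithm, no budget term and no assumption on the price distributions. The same bound holds under any number of overlapping budgets of any sizes, and the algorithm never runs ahead of the uniform spending schedule. For discrete bids we obtain $O(\sqrt{m\,\OPT}+\OPT\sqrt{\kappa m/B})$, where $\kappa\le1$ for every bid set and $\kappa\le(1+\ln n)/n$ for the uniform grid. Lower bounds show that the continuous bound is optimal up to a constant, and that so is the discrete bound for the worst bid set of each size.
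\end{abstract}

\section{Introduction}

An advertising campaign often runs on several platforms at once. The platforms differ in what an impression costs and in what it is worth, and the advertiser finds out about both only by buying impressions. All purchases, including those made in order to learn, come out of one budget. There may also be caps on individual platforms, or on groups of platforms such as a region or an ad format.

Avadhanula, Colini-Baldeschi, Leonardi, Sankararaman and Schrijvers \cite{ACLSS} formulated the single-budget version as a problem of Bandits with Knapsacks (BwK) \cite{BKS}. Let $\OPT$ be the expected reward of the best policy that knows the distributions. With $m$ platforms, $n$ possible bids and budget $B$, their main theorem bounds the regret, up to logarithmic factors, by
\begin{equation}\label{eq:old}
\OPT\sqrt{mn/B}+\sqrt{mn\,\OPT}.
\end{equation}
They treat continuous bids by discretization, which gives $\tilde O(m^{1/3}B^{2/3}v_0/p_0^{4/3})$ when prices are at least $p_0$ and mean values are at most $v_0$. Their lower bound for discrete bids is $\Omega(\sqrt{m\,\OPT})$.

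In this paper we show that $\sqrt{m\,\OPT}$ is the true rate for continuous bids, and that the factor $n$ in \eqref{eq:old} can always be removed. With continuous bids only one number per platform has to be learned, its mean value. Prices can be handled by a feedback rule that raises bids when unspent money accumulates. Discrete bids turn out to be the harder case, and we reduce them to continuous bids.

\paragraph{Modeling Choices.}
We keep the auction and feedback model of \cite[Section~2]{ACLSS}. Two of its features matter here: values are independent of prices, and the advertiser knows which auctions were won. (The algorithm of \cite{ACLSS} needs only each platform's reward and cost. These reveal the wins whenever prices are positive.) We generalize the model by allowing dependence across platforms within a round, and by replacing the single budget with an arbitrary convex, downward closed set of spending vectors.

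\subsection{Overview of Contributions}

\begin{itemize}
\item \textbf{Continuous bids.} Theorem~\ref{thm:cont} gives regret $O(\sqrt{m\,\OPT})$ for every horizon and all distributions. The algorithm needs no estimate of $\OPT$. With a single budget its bids have a closed form and take $O(m)$ time per round. In the parameters of \cite{ACLSS} the bound is $O(\sqrt{m\min\{Bv_0/p_0,\,mT\}})$.

\item \textbf{Any number of budgets, with even delivery.} The constant in Theorem~\ref{thm:cont} does not depend on the number of budgets, their sizes or their overlaps. By round $t$ the algorithm has surely used at most a fraction $t/T$ of each budget. The regret bound also covers its largest lag behind the uniform reward schedule.

\item \textbf{Discrete bids.} For bids $0=b_0<b_1<\dots<b_n\le1$, Theorem~\ref{thm:disc} gives regret
\begin{equation}\label{eq:kappa}
O\Big(\sqrt{m\,\OPT}+\OPT\sqrt{\kappa m/B}\Big),\qquad \kappa:=\sum_{j=1}^n\frac{(b_j-b_{j-1})^2}{b_j}\le1 .
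\end{equation}
This improves both terms of \eqref{eq:old} by at least $\sqrt n$. For the grid $b_j=j/n$ we have $\kappa\le(1+\ln n)/n$, so the bound improves as bids are added.

\item \textbf{Lower bounds.} Section~\ref{sec:lower} shows that the first term of \eqref{eq:kappa} is necessary, and that the second is necessary with $b_1$ in place of $\kappa$. This determines the minimax regret up to constants for continuous bids and for all bid sets with $\kappa=O(b_1)$.
\end{itemize}

Theorem~5.2 of \cite{ACLSS} states a lower bound of $\Omega(m^{1/3}B^{2/3})$ for continuous bids, with a proof sketch for $B=T$. This cannot hold in the auction model for fixed $m$ and large $B=T$, because our regret is always $O(m\sqrt T)$. The sketch uses tent-shaped reward functions from Lipschitz bandits, whereas the expected reward in an auction is nondecreasing in the bid.

\subsection{Additional Related Work}

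\paragraph{Pacing with known values.}
Bidding the value divided by an adaptive multiplier is standard. Balseiro and Gur \cite{BG} and Balseiro, Lu and Mirrokni \cite{BLM} prove $O(\sqrt T)$ regret for such rules when budgets are proportional to $T$. Reading the multiplier off a backlog is the virtual queue method \cite{Neely}. Braverman et al.\ \cite{BLMSX} recently obtained optimal bounds for pacing against experts, with adversarial inputs and full information. Our potential is conjugate to a weighted form of the square-root regularizer that goes back to \cite{AB}. We take as weights the proportionally fair point \cite{Kelly} of the budget set, which is what removes the dependence on that set.

\paragraph{Bidding with unknown values.}
Without a budget, Weed, Perchet and Rigollet \cite{WPR} bid an upper confidence bound on the value; see also \cite{FPS}. With a budget and one platform, \cite{AKKS,TT} study censored prices. The closest result to our continuous bound is that of Flajolet and Jaillet \cite{FJ}, who combine optimistic values with a search for the multiplier. They obtain $\tilde O(d\sqrt T)$ regret on one platform with $d$ features, when $B$ is infinite or linear in $T$. Vijayan et al.\ \cite{Vij} add a return-on-spend constraint and obtain $\tilde O(\sqrt{T\log n})$ regret and constraint violation. They observe the whole allocation and payment curves, and their bound degrades when $\OPT/T$ is small.

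\paragraph{Several platforms.}
Later work on several platforms mostly changes the model. Deng et al.\ \cite{Deng} learn per-channel budgets. Susan et al.\ \cite{SGS} obtain $O(T^{3/4})$ regret for non-truthful auctions with known values. Bachoc et al.\ \cite{BCCC} divide a per-round budget among $K$ tasks and prove a $\tilde\Theta(K\sqrt T)$ rate.

\paragraph{Bandits with knapsacks.}
BwK has been extended to convex constraints \cite{AD} and to semi-bandits \cite{SS}. Applied to our problem, these results pay polynomially for the number of bids. Side observations in semi-bandits are studied without budgets in \cite{Wen}. To avoid logarithms we adapt the idea behind MOSS \cite{AB} and its anytime version \cite{DP}, which is to bound the expected size of an underestimate instead of excluding it. We also use inverse binomial sampling \cite{Haldane} and the rounding of rewards to coin tosses \cite{AG}. We know of no earlier $O(\sqrt{m\,\OPT})$ bound for this problem, even with one budget.

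\section{Ad Platform Optimization with General Budgets}

In round $t\in[T]$ the advertiser submits a bid $b_{ti}\in\Bids$ on each platform $i\in[m]$. The bid space $\Bids$ is either $[0,1]$ or a finite set $0=b_0<\dots<b_n\le1$. The price vectors $p_t\in[0,1]^m$ are i.i.d. The value vectors $v_t\in[0,1]^m$ are i.i.d.\ and independent of the prices, with means $\mu_i=\E v_{ti}$. Both laws are unknown. If $b_{ti}\ge p_{ti}$, the advertiser wins, pays $p_{ti}$, earns $v_{ti}$ and observes both. Otherwise only the loss is observed. Let $R_t$ be the total reward after $t$ rounds, and let $S_t\in\mathbb R_+^m$ list the total payments to the platforms.

The budgets are described by a known set $\K\subseteq\mathbb R^m_+$ that is compact, convex, downward closed, and contains a strictly positive vector. A policy must satisfy $S_T\in\K$ almost surely. The \emph{single-budget} case is $\K=\{x\ge0:\sum_ix_i\le B\}$. In general we let $B$ be the largest number with $B\mathbf e_i\in\K$ for all $i$. For caps on groups of platforms, this is the smallest cap. We write $\OPT$ for the supremum of $\E R_T$ over policies that know the distributions. The regret of an algorithm is $\OPT-\E R_T$.

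As in \cite{BKS,ACLSS}, we compare with a relaxation:
\begin{equation}\label{eq:lp}
\LP=\max_{\chi}\Big\{T\sum_i\mu_i\,\E\chi_i(p_{1i})\ :\ \big(T\,\E[p_{1i}\chi_i(p_{1i})]\big)_{i\in[m]}\in\K\Big\}.
\end{equation}
Here each $\chi_i:[0,1]\to[0,1]$ is measurable. For discrete bids it must also be constant on each \emph{cell} $(b_{j-1},b_j]$ and vanish above $b_n$. The maximum is attained by weak compactness.

\begin{claim}\label{cl:lp}
$\OPT\le\LP$. Hence, if $\E R_T\ge(1-\rho)\LP$, the regret is at most $\rho\,\OPT$.
\end{claim}
\begin{proof}
Given a policy, set $\chi_i(p)=\frac1T\sum_t\Pr(b_{ti}\ge p)$. Bids are independent of the current prices and values. So the objective in \eqref{eq:lp} equals $\E R_T$ and the spending vector equals $\E S_T$, which lies in $\K$ by convexity. The second statement follows for $\rho\le1$ and is trivial otherwise.
\end{proof}

In \cite{ACLSS} a policy also keeps the reward of the round in which it first overspends. That benchmark is at most $(1+m/B)\LP$. For continuous bids it is also at most $\LP+m$, since the wins before that round give a feasible point of \eqref{eq:lp}. Our regret bounds therefore hold under that convention too, with $\kappa$ replaced by $1$ in \eqref{eq:kappa}.

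Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, $z^+=\max\{z,0\}$, and $\|\cdot\|_r$ is the $L^r$ norm of a random variable.

\section{Continuous Bid Spaces}\label{sec:cont}

The algorithm has three parts: a value estimate, a pacing rule and a rule for getting started.

\paragraph{Value estimates.}
After each win on platform $i$ we toss a coin that shows heads with probability $v_{ti}$. For a sequence of coins, let $N_k$ be the position of the $k$th head. For $M\ge1$ and $k\ge9$ define
\[
U_k(M)=\frac{k+(kM)^{1/4}}{N_k},\qquad L_k(M)=\frac{(k-(kM)^{1/4})^+}{N_k}.
\]
Set $N_0=0$, and $L_k(M)=0$ for $k<9$. The lower estimate $L_k\in[0,1]$ is used only in Section~\ref{sec:disc}.

\paragraph{Pacing.}
Let $a$ maximize $\sum_i\ln x_i$ over $x\in\K$. First-order optimality gives
\begin{equation}\label{eq:fair}
\sum_i x_i/a_i\le m\qquad\text{for all }x\in\K .
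\end{equation}
In each round we divide the money released so far, and not yet used, into reserves $q_i>0$ that minimize
\[
\Phi(q)=\sum_i a_i/q_i .
\]
The number $\lambda_i=a_i/q_i^2$ serves as the shadow price of money on platform $i$.

\paragraph{Getting started.}
A platform is \emph{cold} until it has produced nine heads, and \emph{warm} afterwards. A cold platform receives a small allowance in a separate purse and bids its whole purse.

\begin{algorithm}[ht]
\caption{Multi-platform bidding with continuous bids}\label{alg:cont}
\begin{algorithmic}
\STATE Set the debits $D_0=0\in\mathbb R^m$, the optimistic reward $V_0=0$, and all purses $H_i=0$.
\FOR{$t=1,\dots,T$}
\STATE $q_t=\argmin\{\Phi(q): q>0,\ D_{t-1}+q\in\frac tT\K\}$, \ $\lambda_{ti}=a_i/q_{ti}^2$, \ $M_t=1+V_{t-1}/m$.
\FOR{each platform $i$, with $k$ heads so far}
\IF{$k<9$}
\STATE Add $d_{ti}=q_{ti}/(2T)$ to $H_i$. Bid $H_i$, and take any payment out of $H_i$.
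\ELSE
\STATE Let $u_{ti}=\min\{1,U_k(M_t)\}$, computed from the coins of platform $i$.
\STATE Bid $u_{ti}/(\lambda_{ti}+1/a_i)$. Let $d_{ti}$ be the payment, which is $0$ after a loss.
\ENDIF
\STATE After a win, toss a coin with heads probability $v_{ti}$.
\ENDFOR
\STATE $D_t=D_{t-1}+d_t$ and $V_t=V_{t-1}+o_t$, where $o_t$ sums $u_{ti}$ over the warm platforms won.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A bid above $1$ is submitted as $1$, which changes no outcome. With a single budget, $a_i=B/m$ and $q_{ti}=Q_t/m$, where $Q_t=tB/T-\sum_iD_{t-1,i}$. A warm platform then bids
\[
u_{ti}\cdot\frac Bm\cdot\frac{Q_t^2}{B^2+Q_t^2}.
\]
For a general $\K$, each round requires the solution of one convex program in $m$ variables.

\subsection{Analysis of the algorithm}\label{sec:analysis}

To prepare for Section~\ref{sec:disc}, we work in a more general setting. Prices lie in $[0,1]\cup\{\infty\}$, and their law in round $t$ may depend on the history. Values remain independent of the history and of the current prices. We write $\E_t$ for expectation given the history before round $t$, and use $0\cdot\infty=0$.

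A \emph{target} consists of a fixed $x\in\K$, fixed numbers $W_i\in[0,T\mu_i]$, and shortfalls $\zeta_{ti}\in[0,1]$ determined by the history before round $t$. We require that there be random variables $\chi_{ti}\in[0,1]$ with
\begin{equation}\label{eq:target}
\mu_i\,\E_t\chi_{ti}\ge(1-\zeta_{ti})W_i/T,\qquad \E_t[\chi_{ti}p_{ti}]\le x_i/T .
\end{equation}
Fix a target, which the algorithm does not know, and put
\[
W=\sum_iW_i,\qquad\theta=\sqrt{mW},\qquad\epsilon=\sqrt{m/W},\qquad\Sigma=\frac1T\sum_{t,i}W_i\,\E\zeta_{ti}.
\]
We aim for a loss of $O(\theta+\Sigma)$ relative to $W$. This is trivial if $W<16m$, so we assume $W\ge16m$. Then $\epsilon\le1/4$, $\ \epsilon W=m/\epsilon=\theta$, and $W/T\le m\le\theta$.

We use two probabilistic lemmas, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:mart}
Let $X_t\in[0,r]$ be an adapted sequence with conditional means $\bar X_t$, and let $\delta\in(0,1)$. Each of
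$\sup_{t\ge0}\sum_{s\le t}((1-\delta)\bar X_s-X_s)$ and $\sup_{t\ge0}\sum_{s\le t}((1-\delta)X_s-\bar X_s)$
exceeds $z\ge0$ with probability at most $e^{-\delta z/r}$.
\end{lemma}

\begin{lemma}\label{lem:est}
Consider i.i.d.\ coins with heads probability $\mu\in(0,1]$. There is a nonincreasing random function $\gamma:[1,\infty)\to[0,\infty)$ such that the following hold for every $M\ge1$.
\begin{enumerate}
\item[(a)] $U_k(M)\ge\mu/(1+\gamma(M))$ for all $k\ge9$, and $\|\gamma(M)\|_2\le C/\sqrt M$.
\item[(b)] $\E\sup_k(L_k(M)-\mu)^+\le C\mu/\sqrt M$.
\item[(c)] $\E\sum_{k\ge9}(N_{k+1}-N_k)\big(U_k(M)-(1+M^{-1/2})\mu\big)^+\le C\sqrt M$.
\item[(d)] $\E\sum_{k\ge0}(N_{k+1}-N_k)\big((1-M^{-1/2})\mu-L_k(M)\big)^+\le C\sqrt M$.
\end{enumerate}
The first inequality in (a) holds simultaneously for all $M$.
\end{lemma}

The coins of platform $i$, continued with fresh coins after its last win, are i.i.d.\ with mean $\mu_i$, because winning is independent of the current value. Let $\gamma_i$ be their function from Lemma~\ref{lem:est}, with $\gamma_i=0$ if $\mu_i=0$. We never use the joint law of the coins of different platforms.

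\begin{claim}\label{cl:feas}
Algorithm~\ref{alg:cont} is well defined, $d_{ti}\le q_{ti}/2$, and $S_t\le D_t\in\frac tT\K$ for all $t$.
\end{claim}
\begin{proof}
Suppose $D_{t-1}\in\frac{t-1}T\K$. Then $q=a/T$ is feasible. The function $\Phi$ is strictly convex and its sublevel sets in the feasible region are compact, so $q_t$ exists and is unique. Since $a_i/q_{ti}^2+1/a_i\ge2/q_{ti}$, a warm bid is at most $q_{ti}/2$. Thus $d_t\le q_t/2$ and $D_t\in\frac tT\K$. Purses are never negative, so $S_t\le D_t$.
\end{proof}

Define
\[
h_t=\max_{y\in\K}\lambda_t\cdot y,\qquad c_t=\sum_{i\text{ warm}}\lambda_{ti}d_{ti},\qquad\alpha_t=\min\Big\{1,\frac{\theta^2}{\Phi(q_t)^2}\Big\}.
\]
At the current shadow prices, $h_t/T$ is the worth of one round's budget and $c_t$ is the worth of the warm payments. A warm win has $\lambda_{ti}d_{ti}\le u_{ti}\le1$, so $c_t\le o_t$. The weight $\alpha_t$ discounts rounds in which reserves are very low. By Cauchy--Schwarz, $h_t\ge\lambda_t\cdot a\ge\Phi(q_t)^2/m$. Hence
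\begin{equation}\label{eq:trunc}
\alpha_t<1\quad\Longrightarrow\quad\alpha_th_t\ge W .
\end{equation}
The next lemma says that little money is left idle. It holds on every sample path.

\begin{lemma}\label{lem:pace}
For every $t$, $\ \sum_{s\le t}\alpha_s(h_s/T-c_s)\le\epsilon V_t+4\theta$.
\end{lemma}
\begin{proof}
Let $f(\phi)=2\theta-\phi$ for $\phi\le\theta$ and $f(\phi)=\theta^2/\phi$ for $\phi\ge\theta$. This function is convex and continuously differentiable. Put $F(q)=f(\Phi(q))\in[0,2\theta]$, with $F(0)=0$ by continuity. The map $\psi\mapsto f(1/\psi)$ is increasing and concave. The function $1/\Phi$ is concave, being a multiple of a weighted harmonic mean. So $F$ is concave. Also $f'(\Phi(q_s))=-\alpha_s$ and $\nabla F(q_s)=\alpha_s\lambda_s$.

Let $y_s=D_{s-1}+q_s$ and $q'_s=q_s-d_s$, with $y_0=q_0'=0$. Then $q_s-q'_{s-1}=y_s-y_{s-1}$. By first-order optimality of $q_s$, the point $y_s$ maximizes $\lambda_s\cdot y$ over $\frac sT\K$. Since $y_{s-1}\in\frac{s-1}T\K$, concavity of $F$ gives
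\[
F(q_s)-F(q'_{s-1})\ge\alpha_s\lambda_s\cdot(y_s-y_{s-1})\ge\alpha_sh_s/T .
\]
Convexity of $f$ and $d_s\le q_s/2$ give
\[
F(q_s)-F(q_s')\le\alpha_s\big(\Phi(q'_s)-\Phi(q_s)\big)=\alpha_s\sum_i\frac{\lambda_{si}d_{si}}{1-d_{si}/q_{si}}\le\alpha_s\sum_i\lambda_{si}d_{si}\Big(1+\frac{2d_{si}}{q_{si}}\Big).
\]
A cold platform has $2\lambda_{si}d_{si}=a_i/(Tq_{si})$. So the cold platforms contribute at most $\alpha_s\Phi(q_s)/T\le\theta/T$ to the right side. The warm platforms contribute at most $\alpha_sc_s+\sum_{i\text{ warm}}2d_{si}/q_{si}$, because $\lambda_{si}d_{si}\le1$. By the AM--GM inequality, $2/q_{si}\le\epsilon\lambda_{si}+1/(\epsilon a_i)$. Altogether,
\[
\alpha_s(h_s/T-c_s)\le F(q_s')-F(q'_{s-1})+\frac\theta T+\epsilon o_s+\frac1\epsilon\sum_i\frac{d_{si}}{a_i}.
\]
Sum over $s\le t$. We have $F(q_t')\le2\theta$, and $\sum_iD_{ti}/a_i\le m$ by \eqref{eq:fair}.
\end{proof}

Next we bound the cost of getting started. Say that platform $i$ \emph{misses} round $t$ if it is cold in that round and $\lambda_{ti}x_i<W_i$. Put $w_{ti}=0$ in this case and $w_{ti}=(1-\zeta_{ti})W_i$ otherwise. Let $w_t=\sum_iw_{ti}$.

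\begin{lemma}\label{lem:cold}
$\frac1T\,\E\sum_t(W-w_t)\le116\,\theta+2\Sigma$.
\end{lemma}
\begin{proof}
We have $W_i-w_{ti}\le2\zeta_{ti}W_i$ except in missed rounds with $\zeta_{ti}\le1/2$. We count these rounds for a platform with $W_i>0$, and hence $\mu_i>0$. Its expected number of wins while cold is at most $\E N_9=9/\mu_i$. Let $\beta=4\mu_ix_i/W_i$. In a counted round, \eqref{eq:target} and Markov's inequality give
\[
\E_t\mathbf 1\{p_{ti}\le\beta\}\ge\E_t\chi_{ti}-\E_t[\chi_{ti}\mathbf 1\{p_{ti}>\beta\}]\ge\frac{W_i}{4\mu_iT}.
\]
(If $x_i=0$, the subtracted term is zero.) So the expected number of counted rounds in which the purse is at least $\beta$ after the deposit is at most $36T/W_i$.

In each other counted round $x_i>0$, and $\min\{H_i,\beta\}$ rises by the full deposit. Since $\lambda_{ti}x_i<W_i$, this deposit is at least $\sqrt{a_ix_i/W_i}/(2T)$. The quantity $\min\{H_i,\beta\}$ stays in $[0,\beta]$ and falls only at a win. Its expected total rise is therefore at most $\beta(1+9/\mu_i)\le40x_i/W_i$. So the expected number of these rounds is at most $80T\sqrt{x_i/(a_iW_i)}$.

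Multiply both counts by $W_i/T$ and sum over $i$. By Cauchy--Schwarz and \eqref{eq:fair}, the result is at most $36m+80\sum_i\sqrt{W_ix_i/a_i}\le116\,\theta$.
\end{proof}

We now discount the target for underestimated values. Put
\[
\hat w_{ti}=\frac{w_{ti}}{1+\gamma_i(M_t)},\qquad\hat w_t=\sum_i\hat w_{ti},\qquad A_t=\frac1T\sum_{s\le t}\hat w_s\le W .
\]
These variables depend on future coins. We use them only in pathwise inequalities.

\begin{lemma}\label{lem:dual}
There is a random variable $\xi\ge0$ with $\|\xi\|_2\le C\theta$ such that $A_t\le(1+3\epsilon)V_t+\xi$ for all $t$.
\end{lemma}
\begin{proof}
Write $\Lambda_{ti}=\lambda_{ti}+1/a_i$. By \eqref{eq:fair}, $\Lambda_t\cdot x\le h_t+m$. Define
\[
X_t=\mathbf 1\{\alpha_t=1\}\sum_{i\text{ warm}}(u_{ti}-\Lambda_{ti}p_{ti})^+,\qquad\bar X_t=\E_tX_t .
\]
A warm platform wins exactly when $u_{ti}\ge\Lambda_{ti}p_{ti}$, so $0\le X_t\le o_t-c_t\le m$. We claim that
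\begin{equation}\label{eq:round}
\hat w_t/T\le o_t+\alpha_t(h_t/T-c_t)+m/T+\bar X_t-X_t .
\end{equation}
If $\alpha_t<1$, then $X_t=\bar X_t=0$, and \eqref{eq:round} follows from \eqref{eq:trunc} and $c_t\le o_t$. Suppose $\alpha_t=1$. For a warm platform, \eqref{eq:target} and Lemma~\ref{lem:est}(a) give
\[
\E_t(u_{ti}-\Lambda_{ti}p_{ti})^+\ge u_{ti}\E_t\chi_{ti}-\Lambda_{ti}\E_t[\chi_{ti}p_{ti}]\ge(\hat w_{ti}-\Lambda_{ti}x_i)/T .
\]
For a cold platform, $\hat w_{ti}-\Lambda_{ti}x_i\le0$ by the definition of $w_{ti}$. Hence $\bar X_t\ge(\hat w_t-h_t-m)/T$. Together with $X_t\le o_t-c_t$, this proves \eqref{eq:round}.

By Lemma~\ref{lem:mart} there is $\xi_1\ge0$ with $\|\xi_1\|_2\le C\theta$ and $(1-\epsilon)\sum_{s\le t}\bar X_s\le\sum_{s\le t}X_s+\xi_1$ for all $t$. Thus $\sum_{s\le t}(\bar X_s-X_s)\le2\epsilon V_t+2\xi_1$. Sum \eqref{eq:round}, apply Lemma~\ref{lem:pace}, and take $\xi=5\theta+2\xi_1$.
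\end{proof}

Underestimates slow the growth of $V_t$, and a small $V_t$ keeps the confidence bonus small. The next lemma shows that this feedback is harmless, by measuring time in units of $A_t$.

\begin{lemma}\label{lem:under}
$\E(W-A_T)\le C\theta+4\Sigma$.
\end{lemma}
\begin{proof}
Let $\Gamma(M)=\sum_i(W_i/W)\gamma_i(M)$. It is nonincreasing and $\|\Gamma(M)\|_2\le C/\sqrt M$. If $w_t\ge W/2$, then $w_{ti}/w_t\le2W_i/W$, and Jensen's inequality gives $\hat w_t\ge w_t/(1+2\Gamma(M_t))$. If $w_t<W/2$, then $W\le2(W-w_t)$. In both cases
\begin{equation}\label{eq:jensen}
W-\hat w_t\le2(W-w_t)+2\Gamma(M_t)\hat w_t .
\end{equation}
By Lemma~\ref{lem:dual}, $A_t\le A_{t-1}+m\le2V_{t-1}+\xi+m$. So every $y\le A_t$ satisfies $M_t\ge1+(y-\xi-m)^+/(2m)$. It follows that
\begin{align*}
\sum_t\Gamma(M_t)(A_t-A_{t-1})&\le\int_0^W\Gamma\Big(1+\frac{(y-\xi-m)^+}{2m}\Big)dy\\
&\le\Gamma(1)(\xi+m)+\int_0^W\Gamma\Big(1+\frac y{2m}\Big)dy .
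\end{align*}
The first term has expectation at most $C\theta$ by Cauchy--Schwarz. The second has expectation at most $C\int_0^W\sqrt{m/y}\,dy\le C\theta$. Now average \eqref{eq:jensen} over $t$ and apply Lemma~\ref{lem:cold}.
\end{proof}

It remains to pass from the optimistic reward to the real one.

\begin{lemma}\label{lem:main}
For every target, $\ \E\max_{0\le t\le T}(tW/T-R_t)\le C\sqrt{mW}+4\Sigma$.
\end{lemma}
\begin{proof}
As noted, we may assume $W\ge16m$. Let $\bar R_t$ be the sum of $\mu_i$ over all wins in the first $t$ rounds. Apply Lemma~\ref{lem:mart} with each round's prices revealed before its values. This gives $R_t\ge(1-\epsilon)\bar R_t-\xi_2$ for all $t$, where $\xi_2\ge0$ and $\E\xi_2\le\theta$.

Let $V'_t=\min\{V_t,W\}$ and $\bar M=1+W/m$, so that $\bar M^{-1/2}\le\epsilon$. Up to and including the first round with $V_s\ge W$, we have $M_s\le\bar M$. Hence $V'_t$ is at most the sum of $U_k(\bar M)$ over the warm wins up to round $t$, where $k$ is the platform's number of heads before the win. At most $N_{k+1}-N_k$ wins of a platform share a given $k$. By Lemma~\ref{lem:est}(c), $V'_t\le(1+\epsilon)\bar R_t+\xi_3$ for all $t$, where $\xi_3\ge0$ and $\E\xi_3\le Cm\sqrt{\bar M}\le C\theta$. Therefore
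\[
R_t\ge(1-2\epsilon)V'_t-\xi_2-\xi_3\ge V'_t-2\theta-\xi_2-\xi_3 .
\]
Lemma~\ref{lem:dual} and $A_t\le W$ give $A_t\le V'_t+3\theta+\xi$. Since $\hat w_s\le W$, we also have $tW/T-A_t\le W-A_T$. So for all $t$,
\[
tW/T-R_t\le(W-A_T)+5\theta+\xi+\xi_2+\xi_3 .
\]
Take the maximum over $t$ and then expectations, using Lemma~\ref{lem:under}.
\end{proof}

\begin{theorem}\label{thm:cont}
Let bids be continuous. For all $m$, $T$ and $\K$, and all distributions, Algorithm~\ref{alg:cont} satisfies $S_t\in\frac tT\K$ for every $t$, and
\[
\E\max_{0\le t\le T}\Big(\frac tT\LP-R_t\Big)\le C\sqrt{m\,\LP}.
\]
Its regret is at most $C\sqrt{m\,\OPT}$.
\end{theorem}
\begin{proof}
An optimal solution of \eqref{eq:lp} is a target with $W=\LP$ and zero shortfalls. Apply Claim~\ref{cl:feas} and Lemma~\ref{lem:main}. If $\LP>0$, Claim~\ref{cl:lp} bounds the regret by $C\sqrt{m/\LP}\cdot\OPT\le C\sqrt{m\,\OPT}$. Otherwise $\OPT=0$.
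\end{proof}

\section{Discrete Bid Spaces}\label{sec:disc}

If all prices lie in $\Bids$, rounding bids down changes no outcome and Theorem~\ref{thm:cont} applies as it stands. For general prices, a cell must be accepted or rejected as a whole, so its mean price matters. We run Algorithm~\ref{alg:cont} on \emph{virtual prices} that estimate these means from below.

Let $\kappa$ be as in \eqref{eq:kappa}, and put
\[
\Delta_j=b_j-b_{j-1},\qquad\eta=\sqrt{\kappa m/B},\qquad\eta_j=\eta\,b_j/\Delta_j .
\]
The \emph{position} of a price $p$ in cell $j$ is $y=(p-b_{j-1})/\Delta_j\in(0,1]$. Note that
\begin{equation}\label{eq:pos}
b_jy\le p .
\end{equation}
Each pair $(i,j)$ has its own sequence of coins. After a win on platform $i$ at position $y$ of cell $j$, we toss a coin with heads probability $y$. If the pair has $k$ heads before round $t$, set
\[
\ell_{tij}=\begin{cases}b_{j-1}+\Delta_jL_k(\eta_j^{-2})&\text{if }\eta_j\le1/2,\\ b_{j-1}&\text{otherwise,}\end{cases}\qquad\ell_{ti0}=0 .
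\]
The virtual price $\tilde p_{ti}$ is $\ell_{tij}$ if $p_{ti}$ lies in cell $j$. It is $0$ if $p_{ti}=0$, and $\infty$ if $p_{ti}>b_n$. Let $\tilde S_t$ be the vector of total virtual payments, and let $Z_t=(1-2\eta)S_t-\tilde S_t$.

\begin{algorithm}[ht]
\caption{Multi-platform bidding with discrete bids}\label{alg:disc}
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE If $t/T+\sum_iZ_{t-1,i}^+/B>1-3\eta$, stop and bid $0$ from now on.
\STATE Obtain the next bids $\tilde b_{ti}$ of Algorithm~\ref{alg:cont}.
\STATE On platform $i$ bid $b_j$, where $j$ is the largest index with $\ell_{tij}\le\tilde b_{ti}$.
\STATE Report each win to Algorithm~\ref{alg:cont} with its value and virtual price, and update the coins.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $\ell_{tij}\in[b_{j-1},b_j]$ is nondecreasing in $j$, the real bid wins exactly when $\tilde b_{ti}\ge\tilde p_{ti}$. So Algorithm~\ref{alg:cont} faces the setting of Section~\ref{sec:analysis}.

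\begin{claim}\label{cl:feas2}
Algorithm~\ref{alg:disc} satisfies $S_T\in\K$.
\end{claim}
\begin{proof}
By \eqref{eq:pos} and the AM--GM inequality, a win in cell $j$ increases the platform's coordinate of $Z$ by at most $(\Delta_j-2\eta b_j)y\le\Delta_j^2/(8\eta b_j)\le\kappa/\eta$. Suppose round $t$ is played, so that $\eta<1/3$. Let $z_i=Z^+_{t-1,i}+\kappa/\eta$. Then $(1-2\eta)S_t\le\tilde S_t+z$. We have $\tilde S_t\in\frac tT\K$ by Claim~\ref{cl:feas}, and $z\in(\sum_iz_i/B)\K$ by the definition of $B$. The stopping rule and $m\kappa/(\eta B)=\eta$ give $t/T+\sum_iz_i/B\le1-2\eta$. Hence $S_t\in\K$. Zero bids cost nothing.
\end{proof}

For the analysis, imagine that the run continues to round $T$ without the stopping rule. We ignore cells of probability zero. Let $\bar p_{ij}$ and $\pi_{ij}>0$ be the mean price and the mean position on platform $i$, given that the price lies in cell $j$.

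\begin{lemma}\label{lem:virtual}
In the continued run, for all $t$, $i$ and $j$:
\begin{enumerate}
\item $\E(\ell_{tij}-\bar p_{ij})^+\le C\eta\,\bar p_{ij}$;
\item $\E\max_{0\le s\le T}Z_{si}\le C\kappa/\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
A cell with $\eta_j>1/2$ has $\ell_{tij}\le\bar p_{ij}$. Its wins do not increase $Z$, because $\Delta_j<2\eta b_j$.

Now let $\eta_j\le1/2$. Given the history, winning depends only on the cell of the price. So the positions at successive wins in cell $j$ of platform $i$, continued with fresh samples, are i.i.d.\ with mean $\pi_{ij}$. The same holds for the coins. By Lemma~\ref{lem:est}(b) and \eqref{eq:pos},
\[
\E(\ell_{tij}-\bar p_{ij})^+\le C\Delta_j\eta_j\pi_{ij}=C\eta\,b_j\pi_{ij}\le C\eta\,\bar p_{ij}.
\]
By \eqref{eq:pos}, a win at position $y$ with current estimate $L$ increases $Z$ by at most $\Delta_j$ times
\[
(1-2\eta_j)y-L\le(1-\eta_j)\big[(1-\eta_j)y-\pi_{ij}\big]+\big[(1-\eta_j)\pi_{ij}-L\big].
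\]
Sum over successive wins in the cell. The largest partial sum of the first bracket has expectation at most $1/\eta_j$ by Lemma~\ref{lem:mart}. That of the second has expectation at most $C/\eta_j$ by Lemma~\ref{lem:est}(d). Finally, $\sum_j\Delta_j/\eta_j=\kappa/\eta$.
\end{proof}

\begin{theorem}\label{thm:disc}
For every finite bid set, all $m$, $T$ and $\K$, and all distributions, Algorithm~\ref{alg:disc} respects the budgets and has regret at most
\[
C\Big(\sqrt{m\,\OPT}+\OPT\sqrt{\kappa m/B}\Big).
\]
\end{theorem}
\begin{proof}
Feasibility is Claim~\ref{cl:feas2}. Take an optimal solution $\chi$ of \eqref{eq:lp}, with reward $W_i$ and spending $x_i$ on platform $i$, so that $W=\LP$. Assume $W>0$. Let $\omega_{ij}$ be $T$ times the probability of cell $j$ times the value of $\chi_i$ on that cell. Then $x_i=\sum_j\omega_{ij}\bar p_{ij}$. At the virtual prices of round $t$, the same rule spends $\tilde x_{ti}/T$ in conditional expectation, where $\tilde x_{ti}=\sum_j\omega_{ij}\ell_{tij}$.

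Put $\zeta_{ti}=1-x_i/\tilde x_{ti}$ if $\tilde x_{ti}>x_i$, and $\zeta_{ti}=0$ otherwise. Then $\chi_{ti}=(1-\zeta_{ti})\chi_i(p_{ti})$ satisfies \eqref{eq:target} for the virtual prices. If $x_i=0$, all $\omega_{ij}$ vanish and $\zeta_{ti}=0$. Otherwise Lemma~\ref{lem:virtual} gives $\E\zeta_{ti}\le\E(\tilde x_{ti}-x_i)^+/x_i\le C\eta$. Thus $\Sigma\le C\eta W$.

Let $\tau$ be the number of rounds played before stopping. The stopping condition always holds at $t=T$. So $\tau<T$, and the condition holds at $t=\tau+1$. By Lemma~\ref{lem:virtual},
\[
\E(1-\tau/T)\le\frac1T+3\eta+\frac{Cm\kappa}{\eta B}\le\frac1T+C\eta .
\]
The real run earns at least the reward $R_\tau$ of the continued run. Lemma~\ref{lem:main} bounds a maximum over all rounds, so it applies at $\tau$:
\[
\E R_\tau\ge W\,\E\tau/T-C\sqrt{mW}-4\Sigma\ge W-W/T-C\sqrt{mW}-C\eta W .
\]
We have $W/T\le\min\{m,W\}\le\sqrt{mW}$. Apply Claim~\ref{cl:lp} with $\rho=C(\sqrt{m/W}+\eta)$.
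\end{proof}

\section{Lower Bounds}\label{sec:lower}

Both lower bounds use a single budget. As in the BwK lower bounds of \cite{BKS}, one construction hides the rewards and the other hides the costs. The first extends Theorem~5.1 of \cite{ACLSS} to prescribed values of $B$, $T$ and $\OPT$.

We use the standard hypercube argument. Group the platforms into $r=\lfloor m/2\rfloor\ge m/3$ pairs, and give a leftover platform value $0$ and price $1$. In each pair choose one platform to be \emph{good} and the other \emph{bad}, uniformly and independently. Platforms are independent given these choices. Let $n_g$ and $n_b$ be the expected total numbers of wins on good and on bad platforms, averaged over the choices.

\begin{claim}\label{cl:pair}
Suppose the two possible laws of a pair's $T$ rounds of prices and values have Kullback--Leibler divergence at most $1/8$. Then every algorithm has $n_g-n_b\le rT/4$.
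\end{claim}
\begin{proof}
Fix a pair and condition on the choices in the other pairs. Let $Y\in[-T,T]$ be the number of wins on its first platform minus the number on its second. The pair contributes $\frac12(\E_+Y-\E_-Y)$ to $n_g-n_b$, where $\E_\pm$ correspond to its two choices. By Pinsker's inequality the total variation distance is at most $1/4$. So the contribution is at most $T/4$.
\end{proof}

For Bernoulli laws we use the bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$.

\begin{theorem}\label{thm:lb1}
Let the bid space be continuous or discrete, with largest bid $\bar b$. Let $m\ge2$, $0<B\le\bar b\,mT/3$ and $0<W\le mT/6$. Every algorithm has regret at least $c\min\{W,\sqrt{mW}\}$ on some instance with $\OPT=W$.
\end{theorem}
\begin{proof}
All paired platforms have the fixed price $B/(rT)\le\bar b$, so $n_g+n_b\le rT$. Let $\mu=W/(rT)\le1/2$ and $\delta=\min\{1/2,\sqrt{r/(48W)}\}$. Values are Bernoulli, with mean $\mu$ on good platforms and $(1-\delta)\mu$ on bad ones. Winning all good auctions is optimal, so $\OPT=W$.

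The divergence of a pair is at most $6T\delta^2\mu\le1/8$. Claim~\ref{cl:pair} gives $n_g\le5rT/8$. The average reward is therefore $(1-\delta)\mu(n_g+n_b)+\delta\mu n_g\le(1-3\delta/8)W$.
\end{proof}

\begin{theorem}\label{thm:lb2}
There is an absolute constant $T_0$ with the following property. Let the bid space be discrete, with smallest positive bid $b_1$. Let $m\ge2$, $T\ge T_0$, $0<B\le b_1mT/24$ and $0<W\le mT/6$. Every algorithm has regret at least $cW\min\{1,\sqrt{b_1m/B}\}$ on some instance with $\OPT\le W$.
\end{theorem}
\begin{proof}
Take $T_0=8\cdot288^2$, and put
\[
K=\max\{B/b_1,\,288^2r\},\qquad\pi=\frac{2K}{rT}\le\frac14,\qquad\delta=\frac18\sqrt{\frac rK},\qquad\mu=\frac{2W}{rT}\le1 .
\]
Every paired platform has the fixed value $\mu$. Its price is either \emph{high}, equal to $B/K$, or \emph{low}, equal to $B/(KmT)$. The high price has probability $\pi$ on good platforms and $(1+\delta)\pi$ on bad ones. Both prices lie in $(0,b_1]$, so winning is independent of the price. The budget allows at most $K$ wins at the high price. Hence every policy satisfies
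\begin{equation}\label{eq:count}
n_g+(1+\delta)n_b\le K/\pi=rT/2 .
\end{equation}
The same holds on each instance separately, so $\OPT\le W$.

The divergence of a pair is at most $4T\delta^2\pi=1/8$. By Claim~\ref{cl:pair} and \eqref{eq:count}, we have $(1+\delta/2)(n_g+n_b)\le(1+\delta/4)rT/2$. So the algorithm's average reward is at most $(1-\delta/6)W$.

Consider the policy that bids $b_1$ on all good platforms in each round that starts with at most $K-r-1$ high-price wins, and bids $0$ otherwise. It spends at most $(K-1)B/K+B/K=B$. It gets at least $\min\{X,K-r-1\}$ high-price wins, where $X\sim\mathrm{Bin}(rT,\pi)$ has mean $2K$. Since $(K-X)^+\le(2K-X)^2/(4K)$, the expectation of this minimum is at least $K-r-3/2\ge K-3r$. The expected reward is $\mu/\pi=W/K$ times the expected number of high-price wins. So $\OPT\ge(1-3r/K)W$, and the average regret is at least
\[
W\Big(\frac1{48}\sqrt{\frac rK}-\frac{3r}K\Big)\ge\frac W{96}\sqrt{\frac rK}.\qedhere
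\]
\end{proof}

Combining the four theorems gives the minimax rates.

\begin{corollary}
Consider a single budget, $m\ge2$, and the instances with $\OPT\le W$, where $0<W\le mT/6$.
\begin{enumerate}
\item For continuous bids and $B\le mT/3$, the minimax regret is $\Theta(\min\{W,\sqrt{mW}\})$.
\item For a bid set with $\kappa=O(b_1)$, $T\ge T_0$ and $B\le b_1mT/24$, the minimax regret is
\[
\Theta\Big(\min\big\{W,\ \sqrt{mW}+W\sqrt{\kappa m/B}\big\}\Big).
\]
For every $n$, this covers all bid sets with $b_1\ge1/2$, for which $\kappa\in[1/2,1]$.
\end{enumerate}
\end{corollary}

\section{Conclusion}

With continuous bids, the minimax regret of bidding on $m$ platforms is of order $\sqrt{m\,\OPT}$. Censored prices, small budgets and overlapping budgets change it by at most a constant factor. A budget term appears only when the bid set is too coarse to separate cheap impressions from expensive ones.

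Some questions remain. We have not determined the rate for every individual bid set. For the uniform grid, our upper and lower bounds on the budget term differ by a factor of order $\sqrt{\log n}$. We have not optimized constants or tested the algorithms on data. It would also be interesting to extend the guarantee for general budgets to platforms that run different auction formats.

\appendix
\section{Proofs of the probabilistic lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
This is the usual exponential supermartingale argument. Scale so that $r=1$. By convexity, the conditional mean of $e^{\nu X_t}$ is at most $\exp((e^\nu-1)\bar X_t)$ for every real $\nu$. We have $e^{-\delta}-1\le-\delta(1-\delta)$ and $e^{\delta(1-\delta)}-1\le\delta$. So the exponential of $\delta$ times either partial sum is a nonnegative supermartingale that starts at $1$. Apply Ville's maximal inequality.
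\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Put $G_k=\mu N_k$ and $r_k=(kM)^{1/4}$. The increments of $G_k$ are i.i.d.\ with mean $1$, and $\Pr(G_1>y)=(1-\mu)^{\lfloor y/\mu\rfloor}\le e^{1-y}$. Their eighth moment is therefore bounded uniformly in $\mu$. The Marcinkiewicz--Zygmund and Doob inequalities give
\begin{equation}\label{eq:mz}
\Big\|\max_{j\le k}|G_j-j|\Big\|_8\le C\sqrt k .
\end{equation}
The negative binomial formula gives
\[
\E G_9^{-8}=\sum_{l\ge9}\binom{l-1}8l^{-8}\mu(1-\mu)^{l-9}\le1 .
\]
The averages $G_k/k$ form a reverse martingale, so $(k/G_k)_{k\ge9}$ is a reverse submartingale. By Doob's inequality, $J:=\sup_{k\ge9}k/G_k$ satisfies $\|J\|_8\le C$.

\emph{Parts (a) and (b).} Define
\[
\gamma(M)=\sup_{k\ge1}\frac{(|G_k-k|-r_k)^+}k ,
\]
which is nonincreasing in $M$. Then $\mu/U_k(M)=G_k/(k+r_k)\le1+\gamma(M)$ and $L_k(M)/\mu-1\le J\gamma(M)$.

Split the supremum into blocks $K\le k<2K$, where $K$ runs over the powers of two. For $z\ge0$ we have $((z-r_K)^+)^2\le\min\{z^2,z^8/r_K^6\}$. So \eqref{eq:mz} gives
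\[
\E\gamma(M)^2\le C\sum_K\frac1{K^2}\min\Big\{K,\frac{K^4}{(KM)^{3/2}}\Big\}\le C\sum_{K\le M}\frac{K^{1/2}}{M^{3/2}}+C\sum_{K>M}\frac1K\le\frac CM .
\]
This proves (a). Part (b) follows by Cauchy--Schwarz.

\emph{Parts (c) and (d).} For $k\ge9$ let $Y_k=(|G_k-k|+r_k)/G_k$. Both $U_k(M)/\mu-1$ and $1-L_k(M)/\mu$ are at most $Y_k$. The gap $N_{k+1}-N_k$ has mean $1/\mu$ and is independent of $N_k$. So both expectations are at most
\[
9+\sum_{k\ge9}\E(Y_k-M^{-1/2})^+ .
\]
By H\"older's inequality and \eqref{eq:mz},
\[
\|Y_k\|_4\le\|J\|_8\,\frac{\|G_k-k\|_8+r_k}{k}\le C\big(k^{-1/2}+M^{1/4}k^{-3/4}\big).
\]
The terms with $k\le M$ therefore sum to at most $C\sqrt M$. For $k>M$ we have $\|Y_k\|_4\le Ck^{-1/2}$, and hence $\E(Y_k-M^{-1/2})^+\le M^{3/2}\,\E Y_k^4\le CM^{3/2}/k^2$. These terms also sum to at most $C\sqrt M$.
\end{proof}

\end{document}
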